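# When Is the Bellman Equation Enough for Learning Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-based learner tests the Bellman equation only along the trajectories of its own controller, and a function far from the value function can pass this test. We show how to remove these spurious solutions. Suppose the dynamics are deterministic and the optimal action-value function $Q^*$ is strongly convex and $C^{2,\alpha}$ in the control, as it is for rapidly sampled control-affine systems with a smooth value function. After a small heavy-tailed perturbation of the greedy controls, a small on-policy temporal difference error certifies **global** near-optimality. The constants are polynomial in the horizon and do not involve the state dimension. Consequently, near-optimal control can be learned with **any** function class $\mathcal F$ that approximates $Q^*$, in a number of episodes polynomial in the horizon and linear in $\log|\mathcal F|$. No Bellman completeness, coverage, simulator or bound on eluder dimension is needed. The certificate extends to infinite-horizon regulation with positive-definite architectures. It fails for Gaussian perturbations, and learning takes exponentially many episodes if we assume only two bounded derivatives, assume only convexity, or allow stochastic dynamics.

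## 1 Introduction

Value-based reinforcement learning (RL) fits a function to the Bellman equation and acts greedily with respect to it. You, Molu and Abraham (2025) asked whether this is enough for learning control. They showed that the equation can have exponentially many solutions even for linear systems, and that training can select an unstable one. Their remedy is a positive-definite network trained on rollouts. Its guarantee concerns exact solutions on the whole state space, whereas training produces approximate solutions on the visited states.

*Two obstacles lie between a small training error and a good controller.*

**Spurious on-policy solutions:** Classical error bounds need the residual to be small along the *optimal* trajectory, which is unknown. A function may be wrong there and still be consistent everywhere its own controller goes.

**Exploration:** The usual remedy is optimism. Its guarantees require structure such as low eluder dimension or Bellman rank, and the eluder dimension of a single neuron is already exponential (Dong et al., 2021). A good approximation of $Q^*$ alone does not give efficient learning, even in deterministic systems (Du et al., 2020a). Huang et al. (2021) asked which structural properties make RL with neural networks sample-efficient.

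We show that smoothness and strong convexity in the *control* remove both obstacles. We assume nothing about the structure of the function class, and no continuity in the state. Our contributions are:

1. **A certificate.** With heavy-tailed action noise, the on-policy temporal difference (TD) error bounds global suboptimality up to polynomial factors (Theorems 5 and 6).
2. **Learning with arbitrary function classes.** Exponential weights on the squared TD error learns an $\varepsilon$-optimal controller in $\mathrm{poly}(H,L,1/\varepsilon)\log|\mathcal F|$ episodes, where $H$ is the horizon and $L$ is a regularity constant. It tolerates noisy costs and an inverse-polynomial approximation error independent of $|\mathcal F|$ (Theorem 9).
3. **Positive-definite architectures.** In nonlinear infinite-horizon regulation, small rollout error and one matrix test at the equilibrium certify near-optimality (Theorem 10).
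4. **Sharpness.** Gaussian noise does not give the certificate. The extra Hölder regularity, strong convexity and determinism are each needed for polynomial learning (Theorems 7 and 8).

Section 2 fixes the setting and Section 3 proves the certificate. Section 4 gives the failure modes, Section 5 the two applications, and Section 6 the comparison with earlier work.

## 2 Background

### 2.1 Problem Setting

Consider the deterministic system and total cost
$$x_{h+1}=f_h(x_h,u_h),\qquad J=\sum_{h=1}^H l_h(x_h,u_h).$$
The state space $\mathcal X$ is any measurable space, and all functions are measurable. The control set $\mathcal U\subset\mathbb R^m$ is compact and convex, contains $[-1,1]^m$, and has diameter at most $L$. In particular $L\ge2\sqrt m$.

### 2.2 Bellman Equation

The optimal values satisfy $V^*_{H+1}=0$ and
$$Q_h^*(x,u)=l_h(x,u)+V_{h+1}^*(f_h(x,u)),\qquad V_h^*(x)=\min_{u\in\mathcal U}Q_h^*(x,u).$$
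A trajectory is *$\varepsilon$-optimal* if $J\le V_1^*(x_1)+\varepsilon$. Telescoping gives
$$J-V_1^*(x_1)=\sum_{h=1}^H\big[Q_h^*(x_h,u_h)-V_h^*(x_h)\big].\tag{1}$$

A *candidate* is a sequence $Q=(Q_1,\dots,Q_H)$ of functions on $\mathcal X\times\mathcal U$. Put $V_h^Q=\min_uQ_h(\cdot,u)$ and $V^Q_{H+1}=0$. Its TD error along a trajectory is
$$\delta_h^Q=l_h(x_h,u_h)+V_{h+1}^Q(x_{h+1})-Q_h(x_h,u_h).$$
The TD errors of $Q^*$ vanish on every trajectory.

### 2.3 Learning from Rollouts

The learner knows neither $f_h$ nor $l_h$. In each episode it receives an initial state, which may depend arbitrarily on earlier episodes, and runs one trajectory. It observes the states and the noisy costs $l_h(x_h,u_h)+n_h$. The noises are independent and centered, with $\mathbb Ee^{tn_h}\le e^{t^2L^2/2}$ for all real $t$.

### 2.4 Regular Problems

**Definition 1.** Fix $\alpha\in(0,1]$. A $C^2$ function $q:\mathcal U\to\mathbb R$ is *regular* if
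$$|q|\le L,\qquad \|\nabla q\|\le L,\qquad L^{-1}I\preceq\nabla^2q\preceq LI,$$
$$\|\nabla^2q(u)-\nabla^2q(v)\|\le L\|u-v\|^\alpha .$$
A candidate is regular if every $Q_h(x,\cdot)$ is regular. A problem is regular if $Q^*$ is.

The total cost of a regular problem need not be convex in the control sequence. For control-affine systems, the convexity in Definition 1 follows from smoothness.

**Lemma 1.** *Let*
$$f_h(x,u)=x+\Delta\,\big(F(x)+G(x)u\big),\qquad l_h(x,u)=\Delta\,\big(c(x)+u^\top Ru\big),$$
*with $\mu I\preceq R\preceq MI$, $\mu>0$ and $M\ge1$. Suppose $M$ bounds $\operatorname{diam}\mathcal U$, $|c|$, $\|G\|$, and the derivatives of orders zero to three of every $V_h^*$. If $\Delta\le\mu/M^3$, the problem is regular with $\alpha=1$ and $L=\max\{3M,1/(\mu\Delta)\}$.*

*Proof.* We have
$$\nabla_u^2Q_h^*=2\Delta R+\Delta^2G^\top\nabla^2V^*_{h+1}G\succeq(2\Delta\mu-\Delta^2M^3)I\succeq\Delta\mu I.$$
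Since $\Delta\le M^{-2}$, the $u$-derivatives of $Q_h^*$ of orders $0,1,2,3$ are bounded by $3M,3,3,1$ respectively. ∎

The drift $F$ does not enter these bounds.

## 3 On the On-Policy Solutions of the Bellman Equation

Suppose two candidates disagree about the best control. A random perturbation of the control turns this into a difference between their values. If their TD errors vanish, the difference is passed on to the next step, yet it must be zero at the end of the episode. We design the perturbation so that the difference cannot fade along the way.

### 3.1 Heavy-Tailed Dither

Set
$$N=8H,\qquad r_0=(N^{18}L^7)^{-1/\alpha},\qquad \Lambda=N^{18}L^3r_0^{-2}=(HL)^{O(1/\alpha)}.$$
For a radius $r\in(0,r_0]$, put
$$s=rN^{-4},\qquad a=r^2N^{-18}L^{-3},\qquad\theta=Na.$$
Except in Theorem 10 we take $r=\varepsilon r_0$ with $\varepsilon\in(0,1]$, so that $a=\varepsilon^2/\Lambda$.

**Definition 2.** The *dithered greedy policy* $\pi_Q$ of a regular candidate $Q$ plays
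$$u_h=\hat u_h+\min\{s\tau_h,r\}\,(z_h-\hat u_h),\qquad \hat u_h=\arg\min_{u\in\mathcal U}Q_h(x_h,u).$$
Here $z_h$ is uniform on $[-1,1]^m$, $\Pr(\tau_h>y)=y^{-1/4}$ for $y\ge1$, and all draws are independent.

The control stays in $\mathcal U$ and within $rL$ of $\hat u_h$. The tail exponent is chosen for the following property, in which $0^{-1/4}=\infty$.

**Lemma 2.** *Every real polynomial $p$ of degree at most two satisfies*
$$\mathbb E|p(\tau)|^{-1/4}\le\min\big\{|p(0)|^{-1/4},\ \sqrt2\,|p'(0)|^{-1/4}\big\}.$$

*Proof.* We first show that
$$\mathbb E|\tau-\omega|^{-1/2}\le\min\{|\omega|^{-1/2},\sqrt2\}\qquad\text{for all }\omega\in\mathbb C.\tag{2}$$
Since $|\tau-\omega|\ge\big|\tau-|\omega|\big|$, we may assume $\omega\ge0$. The density of $\tau$ is at most $1/4$, so the expectation is at most $\frac14\int_{-2}^2|y|^{-1/2}dy=\sqrt2$. For $\omega>0$,
$$\mathbb E|1-\tau/\omega|^{-1/2}-1=\tfrac14\omega^{-1/4}I(1/\omega),\qquad I(b)=\int_b^\infty\big(|1-y|^{-1/2}-1\big)y^{-5/4}dy.$$
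The integrand is positive for $y<2$ and negative for $y>2$. Thus $I$ first decreases and then increases to $I(\infty)=0$, and it suffices to prove $I(0)=0$.

The substitution $y\mapsto1/y$ gives
$$\int_1^\infty(y-1)^{-1/2}y^{-5/4}dy=\int_0^1(1-y)^{-1/2}y^{-1/4}dy.$$
Also, $(1-y)^{-1/2}(1+y)y^{-5/4}$ has antiderivative $-4(1-y)^{1/2}y^{-1/4}$. Hence, as $b\downarrow0$,
$$I(b)=\int_b^1\frac{(1+y)y^{-5/4}}{\sqrt{1-y}}dy-4b^{-1/4}+o(1)=4b^{-1/4}\big(\sqrt{1-b}-1\big)+o(1)\to0.$$
This proves (2).

For constant $p$ the lemma is immediate, and for linear $p$ it follows from (2) and Jensen's inequality. Otherwise write $p(y)=c(y-\omega_1)(y-\omega_2)$ with $|\omega_1|\ge|\omega_2|$. By Cauchy–Schwarz and (2),
$$\mathbb E|p(\tau)|^{-1/4}\le|c\,\omega_1|^{-1/4}\min\{|\omega_2|^{-1/4},2^{1/4}\}.$$
Finally, $|p(0)|=|c\,\omega_1\omega_2|$ and $|p'(0)|\le2|c\,\omega_1|$. ∎

### 3.2 Behavior of a Disagreement under the Closed Loop

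We measure how close a difference is to vanishing by
$$\Phi(y)=\min\{1,(\theta/|y|)^{1/4}\},\qquad\Phi(0)=1.$$
This function takes values in $[0,1]$ and is $1/(4\theta)$-Lipschitz.

**Lemma 3.** *Let $q,\bar q$ be regular and $d=q-\bar q$. Let $\hat u$ minimize $\bar q$, and let $u$ be its dithered version. Then:*

1. *$\mathbb E\,\Phi(d(u))\le\Phi(d(\hat u))+2/N$.*
2. *If $q(\hat u)-\min q\ge a$, then $\mathbb E\,\Phi(d(u))\le4/N$.*

*Proof.* Given $z$, let $p$ be the second-order Taylor polynomial at $0$ of $y\mapsto d(\hat u+sy(z-\hat u))$. When $s\tau\le r$,
$$|d(u)-p(\tau)|\le L(rL)^{2+\alpha}\le L^4r^2r_0^\alpha=a.$$
Since $\Pr(s\tau>r)=1/N$ and $a/(4\theta)=1/(4N)$,
$$\mathbb E\,\Phi(d(u))\le\mathbb E\,\Phi(p(\tau))+2/N.\tag{3}$$
Lemma 2 gives $\mathbb E\,\Phi(p(\tau))\le\Phi(p(0))=\Phi(d(\hat u))$, which proves the first claim.

For the second, put $b=\nabla d(\hat u)$. Optimality of $\hat u$ gives $\nabla\bar q(\hat u)^\top(v-\hat u)\ge0$ for $v\in\mathcal U$. By strong convexity,
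$$q(v)\ge q(\hat u)-\|b\|\|v-\hat u\|+\frac{\|v-\hat u\|^2}{2L}\ge q(\hat u)-\frac L2\|b\|^2 .$$
So $\|b\|^2\ge2a/L$, and some coordinate has $|b_i|\ge\sqrt a\,L^{-3/2}$. Our parameters give $s|b_i|\ge N^4\theta$. As $p'(0)=s\,b^\top(z-\hat u)$, integrating over $z_i$ with the other coordinates fixed yields
$$\mathbb E|p'(0)|^{-1/4}\le(N^4\theta)^{-1/4}\cdot\frac12\int_{-1}^1|y|^{-1/4}dy=\frac4{3N}\,\theta^{-1/4}.$$
By Lemma 2, $\mathbb E\,\Phi(p(\tau))\le4\sqrt2/(3N)\le2/N$. Now use (3). ∎

We next iterate over an episode. Let $\nu$ be a finitely supported distribution on regular candidates. Its mean $\bar Q=\mathbb E_\nu Q$ is regular. Run $\pi_{\bar Q}$, and for any regular candidate $Q$ write
$$\mathcal A_h^Q=Q_h(x_h,\hat u_h)-V_h^Q(x_h)\in[0,2L].$$
This is the loss that $Q$ assigns to the greedy control of $\bar Q$.

A *witness process* is a sequence $W^0,\dots,W^H$ from a finite set of regular candidates. Each $W^h$ is chosen, possibly at random, before the dither of step $h$ is drawn. Every step must be of one of two kinds:

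- *active:* $\mathcal A_h^{W^h}\ge a$;
- *quiet:* $W^h=W^{h-1}$, $\mathcal A_h^{W^h}<a$ and $\mathbb E_\nu\mathcal A_h^Q<2a$.

**Lemma 4.** *For a witness process, let $\mathcal B$ be the event that some step is active, and let $\rho_h=\delta_h^{W^h}-\mathbb E_\nu\delta_h^Q$. Then*
$$\Pr(\mathcal B)\le2\,\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{h=1}^Hc_h\Big],\qquad c_h=\min\Big\{1,\frac{|\rho_h|}{4\theta}\Big\}.$$

*Proof.* Let $d_h$ and $\hat d_h$ be the values of $W^h_h-\bar Q_h$ at $(x_h,u_h)$ and $(x_h,\hat u_h)$. The running cost cancels in $\rho_h$, so
$$d_h+\rho_h=V_{h+1}^{W^h}(x_{h+1})-\mathbb E_\nu V^Q_{h+1}(x_{h+1}).\tag{4}$$
If step $h+1$ is quiet, then
$$\hat d_{h+1}=d_h+\rho_h+\mathcal A_{h+1}^{W^h}-\mathbb E_\nu\mathcal A_{h+1}^Q,$$
and therefore $\Phi(\hat d_{h+1})\le\Phi(d_h)+c_h+1/(2N)$.

Let $\mathcal G_h$ be the history up to and including $x_h$ and $W^h$. Applying the first part of Lemma 3 at quiet steps and the second at active steps gives, in both cases,
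$$\mathbb E[\Phi(d_{h+1})\mid\mathcal G_{h+1}]\le\Phi(d_h)+c_h+4/N.$$
The event that $k$ is the first active step belongs to $\mathcal G_k$, and on it $\mathbb E[\Phi(d_k)\mid\mathcal G_k]\le4/N$. At the last step, (4) reads $d_H+\rho_H=0$, so $1\le\Phi(d_H)+c_H$. On that event we obtain
$$1\le\frac{4H}N+\mathbb E\Big[\sum_{h=k}^Hc_h\,\Big|\,\mathcal G_k\Big].$$
Since $4H/N=1/2$, summing over $k$ proves the lemma. ∎

### 3.3 The Certificate

**Theorem 5.** *In a regular problem, every regular candidate $Q$ satisfies, from every initial state,*
$$\Pr_{\pi_Q}\big(J>V_1^*(x_1)+\varepsilon\big)\le\frac{\Lambda}{\varepsilon^2}\;\mathbb E_{\pi_Q}\sum_{h=1}^H|\delta_h^Q|.$$

*Proof.* Let $\nu$ be the point mass at $Q$ and let $W^h=Q^*$ throughout. This is a witness process because $\mathcal A_h^Q=0$, and $\rho_h=-\delta_h^Q$. If no step is active, (1) gives
$$J-V_1^*(x_1)\le H(a+L^2r)\le2HL^2r\le\varepsilon.\tag{5}$$
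Lemma 4 gives $\Pr(\mathcal B)\le(2\theta)^{-1}\mathbb E\sum_h|\delta_h^Q|$, and $(2\theta)^{-1}\le\Lambda/\varepsilon^2$. ∎

Both sides refer to the same policy $\pi_Q$, which need not visit any state of an optimal trajectory after the first.

### 3.4 The Ensemble Case

For learning, refuting one candidate per bad episode is too slow. We need a bad policy to expose errors in a noticeable fraction of all remaining candidates.

**Theorem 6.** *In a regular problem, every finitely supported distribution $\nu$ on regular candidates, with mean $\bar Q$, satisfies*
$$\Pr_{\pi_{\bar Q}}\big(J>V_1^*(x_1)+\varepsilon\big)\le\frac{L\Lambda^3}{128H\varepsilon^6}\;\mathbb E_{\pi_{\bar Q}}\sum_{h=1}^H\mathbb E_\nu(\delta_h^Q)^2.$$

*Proof.* Start with $W^0=Q^*$. If $\mathbb E_\nu\mathcal A_h^Q<2a$, keep $W^h=W^{h-1}$. Otherwise the set $\{Q:\mathcal A_h^Q\ge a\}$ has $\nu$-mass at least $a/(2L)$, and we draw $W^h$ from $\nu$ conditioned on this set. This is a witness process. Outside $\mathcal B$ the witness is always $Q^*$, so (5) holds.

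The draws of witnesses do not affect the trajectory. Given the whole trajectory, either $W^h$ is still the initial witness $Q^*$, or its law is at most $(2L/a)\nu$. In the first case $\rho_h^2=(\mathbb E_\nu\delta_h^Q)^2$. In the second, the conditional mean of $\rho_h^2$ is at most $(2L/a)\operatorname{Var}_\nu\delta_h^Q$. Thus
$$\mathbb E\rho_h^2\le\frac{2L}a\,\mathbb E\,\mathbb E_\nu(\delta_h^Q)^2.$$
Lemma 4 and Cauchy–Schwarz give $2\theta\Pr(\mathcal B)\le\big(\Pr(\mathcal B)\,H\sum_h\mathbb E\rho_h^2\big)^{1/2}$. Hence
$$\Pr(\mathcal B)\le\frac{HL}{2\theta^2a}\;\mathbb E\sum_h\mathbb E_\nu(\delta_h^Q)^2.$$
Substitute $\theta=8Ha$ and $a=\varepsilon^2/\Lambda$. ∎

## 4 Failure Modes in Learning Value Functions

Throughout this section $\mathcal U=[-1,1]$, $L=H+7$, and $c,C>0$ are absolute constants. We first show that the usual Gaussian action noise leaves spurious solutions in place.

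**Theorem 7.** *For every $H$ and $\sigma\in(0,1]$ there is a regular problem with the following property. If the greedy control of the candidate $Q_h(x,u)=u^2$ is perturbed by independent $\mathcal N(0,\sigma^2)$ noise and clipped to $\mathcal U$, then*
$$\mathbb E\sum_h|\delta_h^Q|\le Ce^{-cH},\qquad \Pr\big(J>V_1^*(x_1)+\tfrac12\big)\ge1-Ce^{-cH}.$$

*Proof.* See Appendix A. ∎

When the assumptions on the problem are weakened, no exploration rule helps.

**Theorem 8.** *Consider any one of the following relaxations:*

- *(a) the Hölder bound on the Hessian is dropped;*
- *(b) strong convexity is replaced by convexity;*
- *(c) the transitions may be stochastic.*

*For all large $H$ there is a family of $2^H$ such problems, with a common initial state and common known dynamics, for which the following holds. Let $K\le e^{cH}$, and let costs be observed with standard Gaussian noise. Every learner, even one that knows the family, has on some member an expected suboptimality of at least $1/2$, averaged over its first $K$ episodes.*

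*Proof.* See Appendix A. ∎

In these families exact realizability holds with $\log_2|\mathcal F|\le H$. Together with Theorem 9 below, part (a) locates a threshold: two bounded derivatives permit exponential hardness, while $2+\alpha$ derivatives give polynomial learning for every fixed $\alpha>0$.

## 5 What Can We Learn

### 5.1 Approach 1: Ensembles over an Arbitrary Class

Let $\mathcal F$ be a finite class of candidates, one of which is within $\zeta$ of $Q^*$ in the supremum norm. The members need not be smooth or convex. We first replace each by a regular candidate within $\zeta$ of it, and discard it if there is none. Since $Q^*$ is regular, the resulting class $\mathcal F'$ contains some $Q^\circ$ within $2\zeta$ of $Q^*$.

**Algorithm.** Let $\lambda=1/(8HL^2)$, and let $\nu_1$ be uniform on $\mathcal F'$. In episode $k$:

1. Run the dithered greedy policy of $\mathbb E_{\nu_k}Q$.
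2. Update with the observed TD errors:
$$\nu_{k+1}(Q)\propto\nu_k(Q)\exp\Big(-\lambda\sum_h(\delta_h^Q+n_h)^2\Big).$$

**Theorem 9.** *In every regular problem, the expected number of the first $K$ episodes that are not $\varepsilon$-optimal is at most*
$$\frac{\Lambda^3}{\varepsilon^6}\Big(L^3\log|\mathcal F|+LK\zeta^2\Big).$$

*Proof.* For episode $k$ put
$$\mathcal L_k(Q)=\sum_h(\delta_h^Q)^2,\qquad Z_k(Q)=\mathcal L_k(Q)+2\sum_h\delta_h^Qn_h.$$
The update is $\nu_{k+1}\propto\nu_ke^{-\lambda Z_k}$. The Bellman equation gives $|l_h|\le2L$, so $|\delta_h^Q|\le4L$ and $\lambda\mathcal L_k\le2$. The trajectory of an episode is independent of that episode's cost noise. Averaging over this noise,
$$\mathbb E_n\,e^{-\lambda Z_k}\le e^{-\lambda\mathcal L_k+2\lambda^2L^2\mathcal L_k}\le e^{-\lambda\mathcal L_k/2}\le1-\lambda\mathcal L_k/4.$$

Let $M_k=\sum_{Q\in\mathcal F'}\exp\big(-\lambda\sum_{j\le k}Z_j(Q)\big)$. Then $M_k/M_{k-1}=\mathbb E_{\nu_k}e^{-\lambda Z_k}$, and Jensen's inequality yields
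$$\mathbb E\log M_K\le\log|\mathcal F|-\frac\lambda4\sum_{k=1}^K\mathbb E\,\mathbb E_{\nu_k}\mathcal L_k .$$
On the other hand $|\delta_h^{Q^\circ}|\le4\zeta$. Keeping only the term of $Q^\circ$ in $M_K$ gives $\mathbb E\log M_K\ge-16\lambda KH\zeta^2$. Therefore
$$\sum_{k=1}^K\mathbb E\,\mathbb E_{\nu_k}\mathcal L_k\le32HL^2\log|\mathcal F|+64KH\zeta^2.$$
Apply Theorem 6 to each episode, conditionally on its past and initial state, and sum. ∎

For $\zeta=0$ the bound does not grow with $K$. In general, a uniformly chosen episode is $\varepsilon$-optimal with probability at least $1-2p$ once
$$K\ge\frac{L^3\Lambda^3\log|\mathcal F|}{p\,\varepsilon^6},\qquad\zeta^2\le\frac{p\,\varepsilon^6}{L\Lambda^3}.$$

An infinite class is handled by passing to a $\zeta$-net, which at most doubles the approximation error. Consider networks with $D$ weights in $[-1,1]$ whose outputs are uniformly $\Gamma$-Lipschitz in the weights, in the maximum norm. The net has log-cardinality $O(D\log(2+\Gamma/\zeta))$. The number of episodes is thus linear in the number of weights up to this logarithm, whatever the architecture.

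### 5.2 Approach 2: Positive-Definite Architectures

We turn to undiscounted infinite-horizon regulation, where even exact solutions of the Bellman equation are not unique. Let $\mathcal X=\mathbb R^n$, let $f,l$ be time-invariant, and let $V^*$ be the optimal infinite-horizon cost. For a learned function $\hat V$, put
$$\hat Q=l+\hat V\circ f,\qquad Q^*=l+V^*\circ f,\qquad \delta(x)=\inf_{u\in\mathcal U}\hat Q(x,u)-\hat V(x).$$
We assume the following.

- **(R1)** $f(0,0)=0$, $l(0,0)=0$, $l(x,u)\ge(\|x\|^2+\|u\|^2)/L$, and $0\le\hat V(x)\le L\|x\|^2$.
- **(R2)** $\hat Q(x,\cdot)$ and $Q^*(x,\cdot)$ are regular with $\alpha=1$ for every $x$ in $\Omega=\{\hat V\le L\}$.
- **(R3)** Near the origin, $f$ is $C^1$ and $l$ is $C^2$. On the unit ball, $\hat V$ and $V^*$ are $C^3$ with second and third derivatives bounded by $L$.

The architecture of You et al. (2025), with a smooth activation such as $\tanh$, meets the conditions on $\hat V$ in (R1) and (R3) for $L$ large enough.

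Let $Ax+Bu$ be the linear part of $f$ at the origin, and let $l_0$ be the quadratic part of $l$. Define the Riccati map on matrices $P\succeq0$ by
$$x^\top\mathcal R(P)x=\min_{u\in\mathbb R^m}\big[l_0(x,u)+(Ax+Bu)^\top P(Ax+Bu)\big].$$
With $\hat P=\frac12\nabla^2\hat V(0)$, put $\beta=\|\mathcal R(\hat P)-\hat P\|$. This number is computed from derivatives at a single point.

**Theorem 10.** *There is an absolute constant $c$ for which the following holds. Assume (R1)–(R3), let $\varepsilon\in(0,1]$, and set $r=(\varepsilon/L)^c$ and $H=\lceil2L^2\log(L/r^2)\rceil$. Run the dithered greedy policy of $\hat Q$ with radius $r$ from any $x_1$ with $\hat V(x_1)\le L-1$, using arbitrary controls outside $\Omega$. Then*
$$\|x_{H+1}\|\le\varepsilon\qquad\text{and}\qquad\sum_{h=1}^Hl(x_h,u_h)+V^*(x_{H+1})\le V^*(x_1)+\varepsilon,$$
*except with probability at most*
$$\varepsilon+r^{-3}\Big(\beta+\mathbb E\sum_{h=1}^{H+1}|\delta(x_h)|\Big).$$

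*Proof.* See Appendix A. ∎

Nonnegativity of $\hat V$ selects the correct Riccati solution at the equilibrium. This plays the role of a terminal condition, and the dither carries it back along the nonlinear trajectory.

## 6 Related Work

**Solutions and Residuals of the Bellman Equation.** The multiplicity of Riccati solutions is classical (Willems, 1971), and You et al. (2025) drew out its consequences for learning. Standard bounds on suboptimality use a uniform residual (Williams and Baird, 1993) or a concentrability coefficient (Munos, 2007). For nonlinear regulation, Liu (2026) derives error bounds from a relative residual verified throughout a region. The Riccati comparison in our proof of Theorem 10 is a linear-quadratic argument of the same type. Theorem 5 uses only the mean residual on the controller's own rollouts.

**Exploration with Function Approximation.** In deterministic systems, Wen and Van Roy (2017) and Du et al. (2020b) obtain bounds in terms of eluder dimension. Huang et al. (2021) treat structured polynomial classes, and two-layer networks with a simulator. General frameworks assume low Bellman rank or related structure (Jiang et al., 2017; Du et al., 2021; Jin et al., 2021), or coverability with completeness (Xie et al., 2023). Theorem 9 replaces these by a condition on $Q^*$ alone.

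The closest work is Dong et al. (2021). They also act greedily for the mean of an online learner, assume a Lipschitz Hessian, and use curvature in place of optimism. They obtain global optima for concave bandits and *local* optima for model-based RL. Our guarantee is global, model-free and polynomial in the horizon. Reducing decision making to online regression follows Foster and Rakhlin (2020), and the exponential-weights calculation is standard. The quadratic effect of a gradient error, used in Lemma 3, also drives the fast rates of Duan and Wainwright (2024), which need an accurate pilot estimate. Our lower bounds adapt the shrinking-reward idea of Weisz et al. (2021, 2022) and, in part (c), the random termination of Wang et al. (2021).

**Action Noise.** Dann et al. (2022) analyze myopic exploration under a gap condition and bounded Bellman eluder dimension. Bedi et al. (2021) study heavy-tailed policies in policy search. Lemma 2 is an elementary relative of the superharmonicity of Riesz kernels (Landkof, 1972), and negative fractional moments are a familiar tool from Aizenman and Molchanov (1993). To our knowledge, their use to preserve a disagreement between value functions is new.

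## 7 Conclusion

For deterministic problems that are smooth and strongly convex in the control, the Bellman equation is enough. It suffices to enforce it on the learner's own trajectories, provided they are perturbed with a heavy tail. Near-optimal control is then statistically learnable with any function class of polynomial metric entropy that approximates $Q^*$ well enough.

The results have three limitations. First, the exponents are far from practical: for $\alpha=1$ we have $\Lambda=(8H)^{54}L^{17}$. Second, Theorem 9 counts episodes. Each control is found by a convex program, but preparing and maintaining the ensemble can be expensive, and we do not prove that gradient descent finds a small TD error. Third, regularity excludes value functions with kinks or jumps in curvature, such as those created by competing optimal trajectories or by switching into saturation.

## References

- Aizenman and Molchanov (1993). Localization at large disorder and at extreme energies. *Comm. Math. Phys.*
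- Bedi, Parayil, Zhang, Wang and Koppel (2021). On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414.
- Dann, Mansour, Mohri, Sekhari and Sridharan (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. arXiv:2206.09421.
- Dong, Yang and Ma (2021). Provable model-based nonlinear bandit and reinforcement learning. arXiv:2102.04168.
- Du, Kakade, Wang and Yang (2020a). Is a good representation sufficient for sample efficient reinforcement learning? arXiv:1910.03016.
- Du, Lee, Mahajan and Wang (2020b). Agnostic Q-learning with function approximation in deterministic systems. arXiv:2002.07125.
- Du, Kakade, Lee, Lovett, Mahajan, Sun and Wang (2021). Bilinear classes. *ICML*.
- Duan and Wainwright (2024). Taming "data-hungry" reinforcement learning? arXiv:2401.05233.
- Foster and Rakhlin (2020). Beyond UCB. *ICML*.
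- Huang, Huang, Kakade, Lee, Lei, Wang and Yang (2021). Going beyond linear RL. arXiv:2107.06466.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, Liu and Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
- Landkof (1972). *Foundations of Modern Potential Theory*. Springer.
- Liu (2026). Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545.
- Munos (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*
- Wang, Wang and Kakade (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
- Weisz, Amortila and Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
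- Weisz, Szepesvári and György (2022). TensorPlan and the few actions lower bound. arXiv:2110.02195.
- Wen and Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*
- Willems (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*.
- Williams and Baird (1993). Tight performance bounds on greedy policies based on imperfect value functions. Technical report.
- Xie, Foster, Bai, Jiang and Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- You, Molu and Abraham (2025). Is Bellman equation enough for learning control? arXiv:2503.02171.

## A Additional Proofs

### A Common Construction

The state records all past controls and, in case (c), all past coin flips. Given signs $v\in\{\pm1\}^H$ and an update rule $S$, define a nonnegative *stake* by
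$$w_1=1,\qquad w_{h+1}=S(w_h,v_hu_h).$$
The stake is a function of $v$ and the state, and is not shown to the learner. Let $\bar S$ be the mean of $S$ over the coin, with $\bar S=S$ in the deterministic cases. Each step costs $\kappa u_h^2$, where $\kappa\in\{0,1\}$, and the payoff $\bar S(w_H,v_Hu_H)$ is subtracted from the last cost.

Every rule below satisfies $w_h\le H+4$ and
$$\min_{|u|\le1}\big[\kappa u^2-\bar S(w,u)\big]=-w.\tag{6}$$
Backward induction then gives, for $h\le H$,
$$V_h^*=-w_h,\qquad Q_h^*(x_h,u)=\kappa u^2-\bar S(w_h,v_hu).$$
In particular $V_1^*(x_1)=-1$.

In each case we exhibit a function $\Psi$ with $w\le C\Psi(w)$ whose conditional mean contracts at every step by an absolute factor less than one. This gives
$$\mathbb E\,w_{H+1}\le\eta:=C'e^{-c'H}\tag{7}$$
with absolute constants $C',c'>0$.

### Proof of Theorem 7

Take $\kappa=1$, all $v_h=1$, and $k_0=1/20$. Define
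$$S(w,u)=\begin{cases}w+u-\frac14,&w\ge2,\\[2pt]\big(\sqrt{(1-k^2)w}+ku\big)^2,&w<2,\end{cases}\qquad k=k_0\min\{1,\sqrt w/\sigma\}.$$
Equation (6) holds, with minimizers $1/2$ and $k\sqrt{w/(1-k^2)}$ respectively. Each $Q_h^*(x,\cdot)$ is a quadratic with second derivative $2$ or $2(1-k^2)$, and it is regular. The controls are $u_h=\operatorname{clip}(\sigma\xi_h)$ with $\xi_h$ standard Gaussian.

Let $\Psi(w)=w^{1/4}e^{\lambda w}$ with $\lambda=k_0^2/384$. The stake $0$ is absorbing. For $w\ge2$, Cauchy–Schwarz, Jensen's inequality and the symmetry of $u$ give
$$\frac{\mathbb E\Psi(S)}{\Psi(w)}\le\big(\mathbb E\sqrt{S/w}\big)^{1/2}\big(\mathbb Ee^{2\lambda(u-1/4)}\big)^{1/2}\le e^{-\lambda/4+\lambda^2}<1.$$

For $0<w<2$ we have $S<3$ and $(S/w)^{1/4}=|\sqrt{1-k^2}+Y|^{1/2}$, where $Y=ku/\sqrt w$ is symmetric and $|Y|\le k_0|\xi|$. For all real $y$,
$$\tfrac12\big(|1+y|^{1/2}+|1-y|^{1/2}\big)\le1-y^2/8+y^4.$$
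This follows from the binomial series when $|y|\le1$. Otherwise the left side is at most $|y|^{1/2}\le1+\frac78y^4$. Applying it with $y=Y/\sqrt{1-k^2}$ gives
$$\mathbb E(S/w)^{1/4}\le(1-k^2)^{1/4}\big(1-\mathbb EY^2/8+6k_0^4\big).$$
If $w\le\sigma^2$, then $|Y|\ge k_0\min\{|\xi|,1\}$, so $\mathbb EY^2\ge k_0^2/4$. If $w>\sigma^2$, then $k=k_0$. In both cases the right side is at most $1-k_0^2/64$. Hence $\mathbb E\Psi(S)\le e^{3\lambda-k_0^2/64}\Psi(w)=e^{-3\lambda}\Psi(w)$, and (7) follows.

The candidate $u^2$ has $\delta_h=0$ for $h<H$ and $\delta_H=-w_{H+1}$. Also $J-V_1^*(x_1)\ge1-w_{H+1}$. Both claims follow from (7) and Markov's inequality. ∎

### Proof of Theorem 8

Draw $v$ uniformly. First run the learner in a *null experiment*, where the payoff is omitted from its observations. Its controls are then independent of $v$. Given the history up to $u_h$ and $v_1,\dots,v_{h-1}$, the sign $v_h$ is fair. We verify (6) and (7) for each episode of this experiment.

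**(a)** Take $\kappa=1$, $b=\min\{w,1\}$, and
$$S(w,u)=w+\frac b2\Big(\sin\frac u{\sqrt b}-\gamma\Big),\qquad\gamma=\max_y(\sin y-2y^2)\in\Big[\frac19,\frac18\Big].$$
The stake stays positive. The maximum defining $\gamma$ is attained in $(0,1/4)$, which gives (6). We have $|\partial_uQ_h^*|\le5/2$ and $3/2\le\partial_u^2Q_h^*\le5/2$, so only the Hölder bound can fail.

The increment of $w$ has absolute value at most $b$ and mean at most $-b/18$. Let $\Psi(w)=e^{\lambda w}-1$ with $\lambda=1/36$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $be^{\lambda w}\ge\Psi(w)$,
$$\mathbb E\Psi(S)\le\Psi(w)-\lambda^2be^{\lambda w}\le(1-\lambda^2)\Psi(w).$$

**(b)** Take $\kappa=0$ and $S(w,u)=w(1+u)/2$. Then (6) holds and $Q_h^*$ is affine in $u$. The function $\Psi(w)=w$ halves in mean at each step.

**(c)** Take $\kappa=1$. For $w\ge2$ let $S=w+u-1/4$. For $w<2$ let $S$ be $2w$ or $0$ according to a fair coin. The coin is flipped and recorded at every step, so the dynamics do not depend on $v$. Equation (6) holds, and $Q_h^*(x,\cdot)$ is a regular quadratic.

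Let $\Psi(w)=e^{w/4}\mathbf 1\{w>0\}$. Its mean is multiplied by at most $e^{-1/16}\cosh(1/4)\le e^{-1/32}$ when $w\ge2$, and by at most $e^{1/2}/2$ when $0<w<2$. The stake $0$ is absorbing.

**Comparison with the true experiment.** Unit-variance Gaussians whose means differ by $w$ are at total variation distance at most $w$. Couple the true and null experiments until their observations first differ. By (7), this happens within $K$ episodes with probability at most $K\eta$.

The expected payoff of any of the first $K$ true episodes is therefore at most $\eta+(H+4)K\eta$. This is at most $1/2$ when $K\le e^{c'H/2}$ and $H$ is large. Since the control costs are nonnegative and $V_1^*(x_1)=-1$, the expected suboptimality, averaged over $v$ and the episodes, is at least $1/2$. Some $v$ attains this bound. ∎

### Proof of Theorem 10

Since $\varepsilon/L\le1/2$, for a large absolute constant $c$ each of $N$, $L$ and $1/\varepsilon$ is at most $r^{-1/100}$. In particular $r\le r_0$. We may assume $\beta\le1/(2L)$, as the bound is otherwise trivial.

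**Step 1: the equilibrium.** Let $P^*=\frac12\nabla^2V^*(0)$. Both $\hat V$ and $V^*$ are nonnegative and vanish at $0$. Hence $0\preceq\hat P,P^*\preceq LI$, and on the unit ball each function differs from its quadratic form by at most $L\|x\|^3$.

Apply the Bellman equation for $V^*$ at $tx$, divide by $t^2$, and let $t\to0$. By (R1) the minimizing controls are $O(t)$, so the limit is $\mathcal R(P^*)=P^*$.

Let $(P_1,P_2)$ be $(\hat P,P^*)$ in either order. Run the linearized system from $y_0$ with the greedy feedback of $P_2$, obtaining states $y_k$ and controls $v_k$. Then
$$y_k^\top P_2y_k\ge l_0(y_k,v_k)+y_{k+1}^\top P_2y_{k+1}-\beta\|y_k\|^2,$$
$$y_k^\top P_1y_k\le l_0(y_k,v_k)+y_{k+1}^\top P_1y_{k+1}+\beta\|y_k\|^2.$$
Because $P_2\succeq0$ and $l_0(y,v)\ge\|y\|^2/L$, the first inequality gives $\sum_k\|y_k\|^2\le2L^2\|y_0\|^2$. Subtracting the two and summing gives $y_0^\top(P_1-P_2)y_0\le4L^2\beta\|y_0\|^2$. Therefore
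$$|\hat V(x)-V^*(x)|\le4L^2\beta\|x\|^2+2L\|x\|^3\qquad(\|x\|\le1).\tag{8}$$

**Step 2: approach to the equilibrium.** Put
$$D=\mathbb E\sum_{h=1}^{H+1}|\delta(x_h)|,\qquad \mathcal E=\Big\{\sum_{h=1}^{H+1}|\delta(x_h)|\le r^2\Big\}.$$
Then $\Pr(\mathcal E^c)\le D/r^2$. For $x\in\Omega$,
$$\hat V(x)+\delta(x)=\hat Q(x,\hat u)\ge(\|x\|^2+\|\hat u\|^2)/L.\tag{9}$$
If this value is below $1/L$, then $\hat u$ is interior to $\mathcal U$, and the dither raises $\hat Q$ by at most $L^3r^2$. Otherwise it raises $\hat Q$ by at most $L^2r\le L^3r\,\hat Q(x,\hat u)$.

Also $l(x,u)\ge\hat V(x)/L^2$ and $L^3r\le1/(2L^2)$. So on $\mathcal E$, whenever $x_h\in\Omega$,
$$\hat V(x_{h+1})=\hat Q(x_h,u_h)-l(x_h,u_h)\le\Big(1-\frac1{2L^2}\Big)\hat V(x_h)+2L^3r^2.$$
By induction, $\hat V(x_{h+1})\le(L-1)e^{-h/(2L^2)}+4L^5r^2$, and the trajectory stays in $\Omega$. By the choice of $H$ and (9),
$$\|x_{H+1}\|^2\le6L^6r^2\le\varepsilon^2.$$
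By (8), on $\mathcal E$,
$$|\hat V(x_{H+1})-V^*(x_{H+1})|\le54L^{10}r^2(\beta+r).\tag{10}$$

**Step 3: optimality.** View $\hat Q$ and $Q^*$ as $H$-step candidates, and replace both by $\|u\|^2/(2L)$ at states outside $\Omega$. They are now regular. The policy changes only after an exit from $\Omega$, which $\mathcal E$ excludes. Thus neither $\mathcal E$ nor the trajectory on it changes.

Apply Lemma 4 with $\nu$ the point mass at $\hat Q$ and the constant witness $Q^*$. On $\mathcal E$ we have $|\rho_h|=|\delta(x_{h+1})|$ for $h<H$, and $|\rho_H|$ is the left side of (10). Off $\mathcal E$ we use $c_h\le1$. Since $1/\theta\le r^{-2.2}$ and $L^{10}\le r^{-0.1}$,
$$\Pr(\mathcal B\cup\mathcal E^c)\le(2H+1)r^{-2}D+r^{-2.2}D+27r^{-0.3}(\beta+r)\le r^{-3}(D+\beta)+\varepsilon.$$
On $\mathcal E\setminus\mathcal B$, telescoping gives
$$\sum_{h=1}^Hl(x_h,u_h)+V^*(x_{H+1})-V^*(x_1)=\sum_{h=1}^H\big[Q^*(x_h,u_h)-V^*(x_h)\big]\le2HL^2r\le\varepsilon.\qquad∎$$
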